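\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[small]{caption}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\SW}{\text{\normalfont SW}}
\newcommand{\PoS}{\text{\normalfont PoS}}
\newcommand{\opt}{\text{\normalfont OPT}}

\allowdisplaybreaks

\begin{document}

\title{\bf How Many Neighbors Does Stability Cost\\ in One-Type Modified Schelling Games?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a one-type modified Schelling game, $n$ agents occupy nodes of a connected graph and jump to empty nodes to enlarge their neighborhoods, in which they count themselves. We ask how much of these neighborhoods must be given up to obtain an equilibrium. In the worst case, the answer is a uniformly random fraction. Take any assignment and replace each neighborhood size $s$ by a uniformly random number in $\{1,\dots,s\}$. Every game has a single equilibrium that is at least as good as the expected result, for every assignment and every non-decreasing concave utility, and this guarantee is asymptotically tight. We use it to determine the asymptotic price of stability for every power mean of the neighborhood sizes: it is $(1+p)^{1/p}$ for $-1<p<1$, $\ln n$ for $p=-1$, $1$ for $p=1$, and $\Theta(n^{1-1/|p|})$ for $|p|>1$. For the social welfare of one-type games, the price of stability was known to lie between $15/14$ and $3/2$. We lower the upper bound to $5/4$ for all $n$, and to $10/9+o(1)$ as $n$ grows. On graphs without a $K_h$ minor, for any fixed $h\geq 11$, we show that $15/14$ is asymptotically the exact value.
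\end{abstract}

\section{Introduction}\label{sec:intro}
In the segregation model of \citet{schelling}, agents of different types live on the nodes of a graph and relocate when too few of their neighbors resemble them. Its game-theoretic versions \citep{chauhan,agarwal} let each agent choose her location so as to maximize the fraction of her neighbors that have her type. This fraction does not distinguish between one friendly neighbor and a hundred. For this reason, \citet{kkv} proposed {\em modified Schelling games}, in which the agent herself is counted in the denominator.

The modification makes the game non-trivial even when there is only one type. An agent whose neighborhood has size $s$, including herself, then has utility $1-1/s$, so she simply wants more neighbors. Although there are no enemies, stability has a cost. Suppose that an agent leaves three neighbors in order to join four. The total number of adjacencies goes up. However, the three agents she leaves may have had little other company, while the four she joins may already be surrounded by a crowd. Many such jumps can make the neighborhood sizes very unequal. Kanellopoulos {\em et al.} showed that the resulting price of stability lies between $15/14$ and $3/2$.

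These numbers are small partly because $1-1/s$ is almost flat for large $s$: an agent who loses 990 of her 1000 neighbors loses less than a tenth of her utility. The equilibria, in contrast, are the same for every strictly increasing function of $s$. This suggests a question that does not depend on the choice of the function. {\em Given the neighborhood sizes that some assignment achieves, what distribution of neighborhood sizes can be guaranteed at equilibrium?}

\begin{table}[t]
\centering
\begin{tabular}{llcc}
\toprule
objective & case & lower bound & upper bound\\
\midrule
$p$-mean of the sizes & $|p|>1$ & $\Omega(n^{1-1/|p|})$ & $O(n^{1-1/|p|})$\\
 & $p=-1$ & $\ln n-O(\ln\ln n)$ & $\ln n+1$\\
 & $-1<p<1$ & $(1+p)^{1/p}-o(1)$ & $(1+p)^{1/p}$\\
 & $p=1$ & $1$ & $1$\\
\midrule
social welfare & arbitrary graphs & $15/14-o(1)$ $^\dagger$ & $\min\{5/4,\ 10/9+o(1)\}$\\
 & no $K_h$ minor, $h\geq 11$ & $15/14-o(1)$ $^\dagger$ & $15/14+o(1)$\\
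\bottomrule
\end{tabular}
\caption{The price of stability of one-type games with $n$ agents. The parameters $p$ and $h$ are fixed, and $(1+p)^{1/p}$ stands for $\mathrm{e}$ when $p=0$. The bounds marked $\dagger$ hold for infinitely many $n$ and come from the construction of \citet{kkv}, whose upper bound is $3/2$.}
\label{tab:results}
\end{table}

\subsection*{Our setting and contribution}
All games in this paper have one type of agents. We show that, in the worst case, stability costs a uniformly random fraction of each neighborhood. More precisely, every game has an equilibrium that is at least as good, for every non-decreasing concave utility, as any assignment in which each size $s$ has been replaced by a uniformly random number in $\{1,\dots,s\}$ (Theorem~\ref{thm:uniform}). Conversely, there are games in which all agents could have size at least $(1-o(1))D$, where $D=n/\ln n$, while the sizes at the unique equilibrium are asymptotically uniform on $[0,D]$ (Theorem~\ref{thm:tight}).

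We then obtain asymptotically tight bounds on the price of stability for all power means of the sizes (Theorem~\ref{thm:means}). The limiting value is $\mathrm{e}$ for the geometric mean. It tends to $2$ as $p$ approaches $1$ from below, but equals $1$ at $p=1$. The case $p=-1$ concerns the original utilities: it shows that the best equilibrium may increase the total missing utility $\sum_i(1-u_i)$ by a factor of $(1+o(1))\ln n$, and by no more.

Finally, we refine the argument to bound the price of stability for the social welfare. We prove an upper bound of $5/4$ for all games, of $10/9+o(1)$ for games with many agents, and of $15/14+o(1)$ if in addition the graph excludes a fixed minor. The last bound is tight for $K_h$-minor-free graphs with $h\geq 11$. We do not determine the exact value for arbitrary graphs. Table~\ref{tab:results} lists the bounds.

\subsection*{Related work}
The closest work is that of \citet{kkv}. For one type, they gave a potential function, showed that the price of anarchy is $2-2/n$, and proved the two bounds on the price of stability mentioned above. We are not aware of any later improvement of these bounds. Their lower bound attracts agents to an independent set attached to a few hubs. Our construction combines this idea with a sequence of increasingly attractive options, in the spirit of the harmonic lower bound of \citet{anshelevich} for network design. Selecting an equilibrium by optimizing a potential is also a standard technique from the latter paper.

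For Schelling games with several types, the literature covers the convergence of dynamics \citep{chauhan,echzell}, the existence and efficiency of equilibria \citep{agarwal,kreisel}, and welfare guarantees without stability \citep{bullinger}. \citet{deligkas} consider a more general model than ours, in which each agent has her own arbitrary function of the number of occupied neighboring nodes. In simple symmetric fractional hedonic games, where agents also count themselves in the denominator, the price of stability is $\Theta(n)$ even for treewidth two \citep{hanaka}.

Power means of induced degrees were introduced as measures of density by \citet{veldt}, with no constraint on the number of nodes and no strategic behavior. The expression $(1+p)^{1/p}$ appears there for $p\geq1$, as the approximation ratio of a peeling algorithm. In the same setting, \citet{chekuri} showed that a densest subgraph is a $2$-approximation for every $p<1$. Our bounds for $|p|<1$ are the constants in the inequalities of Hardy and Carleman \citep{hlp}. We use the fact that, in a random order, the number of neighbors that precede a node is uniformly distributed. This is the idea behind the usual proof of the Caro--Wei bound on independent sets \citep{alonspencer}; see also the extension of that bound by \citet{aks}.

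\section{Preliminaries}\label{sec:prelim}
A {\em game} consists of $n\geq2$ agents and a simple connected graph $G=(V,E)$ with $|V|>n$, called the {\em topology}. Since the agents are identical, an {\em assignment} is a set $S\subseteq V$ of $n$ occupied nodes, and we identify agents with their nodes. For $A\subseteq V$, let $d_A(v)$ be the number of neighbors of $v$ in $A$, and let $e(A)$ be the number of edges inside $A$. For disjoint sets, $e(A,A')$ is the number of edges between them.

The {\em size} of an agent $v\in S$ is $s_S(v)=1+d_S(v)$. Her utility is $u(d_S(v))$, where
$$u(x)=\frac{x}{x+1}.$$
An assignment $S$ is an {\em equilibrium} if $d_{S\setminus\{v\}}(w)\leq d_S(v)$ for all $v\in S$ and $w\notin S$. Every agent has a neighbor at equilibrium, because by connectivity an isolated agent can jump next to another agent.

The {\em social welfare} is $\SW(S)=\sum_{v\in S}u(d_S(v))$, and $\opt$ is its maximum over all assignments. The {\em price of stability} of a game is $\opt$ divided by the maximum social welfare of an equilibrium. For real $p\neq0$, the {\em $p$-mean} of an assignment is
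$$M_p(S)=\bigg(\frac1n\sum_{v\in S}s_S(v)^p\bigg)^{1/p},$$
and $M_0(S)$ is the geometric mean of the sizes. We define the price of stability for $M_p$ in the same way, and write $\PoS_p(n)$ for its supremum over all games with $n$ agents. Note that $n-\SW(S)=n/M_{-1}(S)$.

We will use two lemmas throughout. The first is the classical weak majorization inequality of Tomi\'c and Weyl \citep[see][]{moa}.

\begin{lemma}\label{lem:major}
Let $0<x_1\leq\dots\leq x_N$ and $y_1,\dots,y_N>0$ satisfy $\sum_{i\leq t}x_i\geq\sum_{i\leq t}y_i$ for every $t\leq N$. Then $\sum_i f(x_i)\geq\sum_i f(y_i)$ for every non-decreasing concave $f:(0,\infty)\to\mathbb{R}$.
\end{lemma}

\begin{proof}
Let $c_i$ be the right derivative of $f$ at $x_i$, and let $c_{N+1}=0$. Then $c_1\geq\dots\geq c_{N+1}$, and
$$\sum_i\big(f(y_i)-f(x_i)\big)\leq\sum_i c_i(y_i-x_i)=\sum_t(c_t-c_{t+1})\sum_{i\leq t}(y_i-x_i)\leq0.\qedhere$$
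\end{proof}

The second lemma describes the equilibria that we select.

\begin{lemma}\label{lem:exchange}
Let $O$ be an assignment and let $\beta\in\{0,1\}$. Let $S$ be an assignment that maximizes $e(S)+\beta|S\cap O|$ and, subject to this, maximizes $e(S)$. Then $S$ is an equilibrium. Moreover, for all $T\subseteq S$ and $R\subseteq O\setminus(S\setminus T)$ with $|R|=|T|$,
$$\sum_{v\in T}d_S(v)+\beta|T\cap O|\ \geq\ e(R)+e(R,S\setminus T)+\beta|R|.$$
\end{lemma}

\begin{proof}
An improving jump increases $e(S)$ by at least $1$ and decreases $|S\cap O|$ by at most $1$, which contradicts the choice of $S$. For the inequality, consider the assignment $(S\setminus T)\cup R$. Removing $T$ decreases the objective by at most the left-hand side, and adding $R$ then increases it by exactly the right-hand side.
\end{proof}

For $\beta=0$ the choice of $S$ does not depend on $O$, and we call $S$ a {\em densest} assignment.

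\section{Neighborhood Sizes}\label{sec:sizes}
In this section we answer the question from the introduction, and then apply the answer to power means.

\subsection{Concave Utilities}
We begin with the guarantee.

\begin{theorem}\label{thm:uniform}
Every densest assignment $S$ is an equilibrium such that, for every assignment $O$ and every non-decreasing concave $f:(0,\infty)\to\mathbb{R}$,
\begin{align}\label{eq:uniform}
\sum_{v\in S}f(s_S(v))\ \geq\ \sum_{w\in O}\frac{f(1)+f(2)+\dots+f(s_O(w))}{s_O(w)}.
\end{align}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:exchange}, $S$ is an equilibrium. Fix an order of $O$. For $w\in O$, let $\rho(w)$ be one plus the number of neighbors of $w$ in $O$ that precede it.

Let $t\leq n$, and let $T$ consist of $t$ agents of smallest size in $S$. The set $O\setminus(S\setminus T)$ has at least $t$ nodes; let $R$ consist of its first $t$ nodes. Any node of $O$ that precedes a node of $R$ belongs to $R$ or to $S\setminus T$. Hence, by Lemma~\ref{lem:exchange},
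$$\sum_{v\in T}s_S(v)\ \geq\ t+e(R)+e(R,S\setminus T)\ \geq\ \sum_{w\in R}\rho(w).$$
The last sum is at least the sum of the $t$ smallest values of $\rho$. Since this holds for every $t$, Lemma~\ref{lem:major} gives $\sum_{v\in S}f(s_S(v))\geq\sum_{w\in O}f(\rho(w))$. If the order is chosen uniformly at random, then $\rho(w)$ is uniform on $\{1,\dots,s_O(w)\}$, and \eqref{eq:uniform} follows by taking expectations.
\end{proof}

Finding a densest assignment is NP-hard, but the proof uses only $n$ exchanges for each order. Given $O$, we can therefore draw a random order, and apply single jumps and these exchanges as long as one of them increases $e(S)$. After $O(n^2)$ steps we reach an equilibrium, and it satisfies \eqref{eq:uniform} for this $O$ in expectation.

Next, we show that the uniform distribution in Theorem~\ref{thm:uniform} can be forced.

\begin{theorem}\label{thm:tight}
Let $n$ be sufficiently large, and let $L=\ln n$, $D=n/L$ and $N=n-\lceil 3D\rceil$. There is a game with $n$ agents that has an assignment $O$ and a unique equilibrium $S$ with the following properties.
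\begin{itemize}
\item Every agent in $O$ has size at least $(1-O(1/L))D$.
\item There are distinct agents $z_1,\dots,z_N$ in $S$ with $s_S(z_t)=\lceil(1+1/L)\,t/L+8L^2\rceil+3$.
\end{itemize}
In particular, as $n\to\infty$, the distribution of $s_S(v)/D$ over the agents $v\in S$ converges to the uniform distribution on $[0,1]$.
\end{theorem}

The proof relies on the following construction, which draws all agents out of a given graph $H$.

\begin{lemma}\label{lem:force}
Let $H$ be a graph with $N\geq1$ nodes. Let $2\leq a_1\leq\dots\leq a_N$ be integers such that every set $A$ of $t\geq 1$ nodes of $H$ contains a node with at most $a_t-2$ neighbors in $A$. Add a clique $C$ with $|C|\geq a_N+2$, and connect one of its nodes to all of $H$. Add also an independent set $Z=\{z_1,\dots,z_N\}$, where the neighborhood of $z_t$ is a set $C_t\subseteq C$ of $a_t$ nodes. If the sets $C_t$ are pairwise distinct, then $C\cup Z$ is the unique equilibrium of the game with $N+|C|$ agents on this topology.
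\end{lemma}

\begin{proof}
An equilibrium $S$ exists by Lemma~\ref{lem:exchange}. Since $H$ has only $N$ nodes, the number of occupied nodes of $Z$ is at least the number of empty nodes of $C$.

Suppose that $C$ has an empty node. An agent at $z_t$ could jump there and become adjacent to all of $S\cap C$. Thus, $S\cap C\subseteq C_t$ for every occupied $z_t$. At least one $z_t$ is occupied, so $C$ has at least $|C|-a_N\geq2$ empty nodes, and hence two nodes $z_t$ and $z_{t'}$ are occupied. The sets $C_t$ and $C_{t'}$ are distinct and both contain $S\cap C$, so one of them, say $C_{t'}$, contains an empty node. By jumping there, the agent at $z_t$ keeps all her neighbors and gains $z_{t'}$, a contradiction. Therefore, $C\subseteq S$.

Now suppose that $t\geq1$ agents are in $H$. One of them has at most $a_t-1$ neighbors, including the one in $C$. Exactly $t$ nodes of $Z$ are empty, so one of them has index at least $t$ and offers her at least $a_t$ neighbors. This is again a contradiction, and so $S=C\cup Z$.
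\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $\varepsilon=1/L$, and let $H$ be a random graph on $N$ nodes in which each edge is present independently with probability $1/L$. By the Chernoff bound, a given node has degree less than $(1-\varepsilon)(N-1)/L$ with probability at most $\exp(-(N-1)/(2L^3))=o(1/n)$.

For a set $A$ of $t$ nodes, $e(A)$ is binomial with mean $\mu\leq t^2/(2L)$, and $\mathbb{E}[(1+\varepsilon)^{e(A)}]\leq\exp(\varepsilon\mu)$. By Markov's inequality, together with $(1+\varepsilon)\ln(1+\varepsilon)\geq\varepsilon$ and $\ln(1+\varepsilon)\geq\varepsilon/2$,
$$\Pr\big[e(A)\geq(1+\varepsilon)\mu+4tL^2\big]\leq(1+\varepsilon)^{-4tL^2}\leq n^{-2t}.$$
There are at most $n^t$ such sets. By a union bound, we can fix $H$ so that its minimum degree is at least $(1-O(1/L))D$ and, for every $t$, any $t$ nodes induce average degree at most $(1+\varepsilon)t/L+8L^2$.

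Apply Lemma~\ref{lem:force} with $a_t=\lceil(1+\varepsilon)t/L+8L^2\rceil+2$ and $|C|=\lceil3D\rceil$. For large $n$ we have $2\leq a_t\leq|C|-2$, so $C$ has at least $\binom{|C|}{2}\geq N$ subsets of each size $a_t$, and the sets $C_t$ can be chosen distinct. The unique equilibrium $S=C\cup Z$ and the assignment $O=C\cup V(H)$ have the required properties.
\end{proof}

\subsection{Power Means}
We can now determine the price of stability for every power mean. As before, $(1+p)^{1/p}$ stands for $\mathrm{e}$ when $p=0$.

\begin{theorem}\label{thm:means}
Fix a real number $p$. As $n\to\infty$,
$$\PoS_p(n)=\begin{cases}
(1+p)^{1/p}-o(1) & \text{if } -1<p<1,\\
(1+o(1))\ln n & \text{if } p=-1,\\
1 & \text{if } p=1,\\
\Theta(n^{1-1/|p|}) & \text{if } |p|>1.
\end{cases}$$
Moreover, $\PoS_p(n)\leq(1+p)^{1/p}$ for all $n$ if $|p|<1$, and $\ln n-O(\ln\ln n)\leq\PoS_{-1}(n)\leq\ln n+1$.
\end{theorem}

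\begin{proof}
For the upper bounds, let $S$ be a densest assignment and let $O$ be any assignment. We use that $M_p$ is non-decreasing in $p$.

\medskip\noindent
\underline{$-1<p<1$.}
Apply Theorem~\ref{thm:uniform} with $f(x)=x^p/p$, or with $f(x)=\ln x$ if $p=0$. Since $f$ is increasing, $\frac1s\sum_{j\leq s}f(j)\geq\int_0^1f(sx)\,dx$. The integral equals $f(s)/(1+p)$ if $p\neq0$, and $\ln s-1$ if $p=0$. In each case, $M_p(O)\leq(1+p)^{1/p}M_p(S)$.

\medskip\noindent
\underline{$p\leq-1$.}
Let $q=-p$ and $\zeta=\sum_{j\leq n}j^{-q}$. Theorem~\ref{thm:uniform} with $f(x)=-x^{-q}$ gives
$$M_p(S)^{-q}\leq\frac{\zeta}{M_{-1}(O)}\leq\frac{\zeta}{M_p(O)}.$$
Hence, $M_p(O)/M_p(S)\leq\zeta^{1/q}M_p(O)^{1-1/q}\leq\zeta^{1/q}n^{1-1/q}$. Here $\zeta\leq\ln n+1$ if $q=1$, and $\zeta=O(1)$ if $q>1$.

\medskip\noindent
\underline{$p\geq1$.}
Since the $p$-norm of a vector is at most its $1$-norm, and $S$ maximizes $M_1$, we have
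$$M_p(O)\leq n^{1-1/p}M_1(O)\leq n^{1-1/p}M_1(S)\leq n^{1-1/p}M_p(S).$$

For the lower bounds, the case $p=1$ is trivial, and three cases remain.

\medskip\noindent
\underline{$-1\leq p<1$.}
Consider the game of Theorem~\ref{thm:tight}. For large $n$,
$$M_p(O)\geq(1-O(1/L))D\qquad\text{and}\qquad\frac{s_S(z_t)}{D}\leq\Big(1+\frac1L\Big)\frac{t+9L^3}{n}.$$
For $p=-1$, this gives
$$\frac{D}{M_{-1}(S)}\geq\frac{1}{1+1/L}\sum_{t\leq N}\frac{1}{t+9L^3}=L-O(\ln L),$$
and the bound follows.

For $|p|<1$, fix $\delta>0$. When $n$ is large, $s_S(z_t)/D\leq t/n+\delta$ for all $t$. The other agents form an $O(1/L)$ fraction of $S$ and have $s_S(v)/D\leq L$. If $p>0$, they contribute $O(L^{p-1})=o(1)$ to $(M_p(S)/D)^p$, which is therefore at most $\int_0^1(x+\delta)^p\,dx+o(1)$. If $p<0$, we ignore them and obtain that $(M_p(S)/D)^p$ is at least $\int_0^1(x+\delta)^p\,dx-o(1)$. If $p=0$, they contribute at most $O((\ln L)/L)$ to $\ln(M_0(S)/D)$, which is therefore at most $\int_0^1\ln(x+\delta)\,dx+o(1)$. Letting $\delta\to0$, we get $\limsup_n M_p(S)/D\leq1/(1+p)^{1/p}$ in all three cases.

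\medskip\noindent
\underline{$p<-1$.}
Apply Lemma~\ref{lem:force} to a clique $H$ with $N=\lfloor(n-3)/2\rfloor$ nodes, with $a_t=t+1$ and $|C|=n-N$. In the assignment $C\cup V(H)$ all sizes exceed $N$. At the unique equilibrium $S$ the agent at $z_1$ has size $3$, so $M_p(S)\leq3n^{1/|p|}$.

\medskip\noindent
\underline{$p>1$.}
Take a cycle $W$ with $n\geq6$ nodes, and also connect every two nodes at distance two on it. Add a star with $\lfloor n/2\rfloor$ leaves, and connect its center to one node of $W$. Any assignment that contains the star has $p$-mean at least $n^{1-1/p}/2$.

Suppose that a leaf is occupied at an equilibrium. Then every node of $W$ with two occupied neighbors is occupied, as otherwise the agent at the leaf would jump there. There are at least two agents in $W$. One of them is not adjacent to the center, so she has an occupied neighbor in $W$. If these two are at distance two on the cycle, the node between them is occupied as well. Thus, two consecutive nodes are occupied, which forces the next node to be occupied, and so on around the cycle. This places all $n$ agents in $W$, a contradiction. Hence, no leaf is occupied at any equilibrium, and all sizes are at most $6$.
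\end{proof}

\section{Social Welfare}\label{sec:welfare}
We now return to the utility $u$. Here small neighborhoods matter most, and Theorem~\ref{thm:uniform} is wasteful for them: it does not use that an agent jumps only if she gains at least one neighbor. We recover this extra neighbor by rewarding agents who stay at optimal nodes. Throughout the section, $O$ is an assignment of maximum social welfare, and $S$ is the equilibrium given by Lemma~\ref{lem:exchange} with $\beta=1$.

We will use that, for $0<x\leq y$,
\begin{align}\label{eq:gm}
\text{the average of $1/z$ over $z\in[x,y]$ is at most $1/\sqrt{xy}$.}
\end{align}
This follows from the Cauchy--Schwarz inequality, since the average of $1/z^2$ is $1/(xy)$.

\subsection{Arbitrary Graphs}\label{sec:arbitrary}
Our first bound holds for any number of agents.

\begin{theorem}\label{thm:54}
The price of stability of one-type modified Schelling games is at most $5/4$.
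\end{theorem}

\begin{proof}
Let $I=S\cap O$, $P=O\setminus S$ and $Q=S\setminus O$. We first charge the losses of the agents in $I$ to the edges between $I$ and $P$, and then show that the agents in $Q$ cover these charges.

Let $v\in I$ and $x=d_S(v)\geq1$. Give each edge from $v$ to $P$ a charge $c_x$, where $c_1=1/20$, $c_2=c_3=1/40$, and $c_x=0$ for $x\geq4$. We claim that $\frac45u(x+j)\leq u(x)+c_xj$ for every integer $j\geq0$.
\begin{itemize}
\item For $x=1$, we have $\frac45u(2)=\frac8{15}\leq\frac12+\frac1{20}$ and $\frac45u(3)=\frac12+\frac2{20}$, and all later increments of $u$ are at most $1/20$.
\item For $x\in\{2,3\}$, we have $\frac45u(5)=\frac23\leq u(x)$, and all later increments of $u$ are at most $1/42$.
\item For $x\geq4$, we have $u(x)\geq4/5$.
\end{itemize}
Since $d_O(v)\leq x+d_P(v)$, it follows that $\frac45u(d_O(v))$ is at most $u(d_S(v))$ plus the charges of the edges at $v$.

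A node $w\in P$ is empty in the equilibrium $S$, so every $v\in I$ has $d_S(v)\geq d_I(w)-1$. Thus, each edge at $w$ has charge at most $1/40$ if $d_I(w)\in\{3,4\}$, and charge $0$ if $d_I(w)\geq5$. The total charge at $w$ is therefore at most $\min\{d_I(w),2\}/20$, and
\begin{align}\label{eq:54-I}
\frac45\sum_{v\in I}u(d_O(v))\leq\sum_{v\in I}u(d_S(v))+\sum_{w\in P}\frac{\min\{d_I(w),2\}}{20}.
\end{align}

Next, order $P$ uniformly at random, and let $\rho(w)$ be $1+d_I(w)$ plus the number of neighbors of $w$ in $P$ that precede it. Let $T$ consist of $t$ agents of $Q$ with the fewest neighbors, and let $R$ consist of the first $t$ nodes of $P$. Since $T\cap O=\varnothing$ and $I\subseteq S\setminus T$, Lemma~\ref{lem:exchange} gives $\sum_{v\in T}d_S(v)\geq\sum_{w\in R}\rho(w)$. By Lemma~\ref{lem:major},
\begin{align}\label{eq:54-Q}
\sum_{v\in Q}u(d_S(v))\geq\sum_{w\in P}\mathbb{E}[u(\rho(w))].
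\end{align}
Fix $w\in P$, and write $a=d_I(w)$ and $d=d_O(w)$. Then $1-\mathbb{E}[u(\rho(w))]$ is the average of $1/j$ over $j\in\{a+2,\dots,d+2\}$. By $1/j\leq\int_{j-1/2}^{j+1/2}dz/z$ and \eqref{eq:gm}, this average is at most $1/\sqrt{(a+3/2)(d+5/2)}$. Let $\lambda=1/5-\min\{a,2\}/20$. Writing $d+5/2=(d+1)+3/2$ and using the AM--GM inequality, we get
$$\Big(\lambda+\frac{4}{5(d+1)}\Big)^2\Big(d+\frac52\Big)\geq\frac{16}{5}\lambda+\frac32\lambda^2\geq\frac{1}{a+3/2}.$$
The last step holds because the middle expression is at least $0.7$, $0.5$ and $0.3$ for $a=0$, $a=1$ and $a\geq2$, respectively. Consequently,
$$\mathbb{E}[u(\rho(w))]\geq1-\lambda-\frac{4}{5(d+1)}=\frac45u(d)+\frac{\min\{a,2\}}{20}.$$
Together with \eqref{eq:54-I} and \eqref{eq:54-Q}, this gives $\SW(S)\geq\frac45\opt$.
\end{proof}

When there are many agents, we can disregard a few of the worst-off ones, and we can place whole connected pieces of $O$ in random order instead of single nodes. This gives a better bound.

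\begin{theorem}\label{thm:109}
The price of stability of one-type modified Schelling games with $n$ agents is at most $10/9+O(n^{-1/8})$.
\end{theorem}

The proof uses four lemmas, for which we need some notation. Let $m=\lceil n^{3/4}\rceil$ and $K=\lceil n^{7/8}\rceil$, and let $n$ be large enough that $4m\leq K\leq n$. All constants hidden in the $O(\cdot)$ notation in this subsection are absolute.

The {\em score} of $v\in S$ is $d_S(v)+1$ if $v\in O$, and $d_S(v)$ otherwise. Let $Y$ consist of $K$ agents of lowest score, and let $r+1$ be the highest score in $Y$, so that $r\geq0$ is an integer. From now on, let
$$I=(S\setminus Y)\cap O,\qquad P=O\setminus I,\qquad Q=S\setminus I.$$
Then $|P|=|Q|$ and $Y\subseteq Q$. Every $v\in I$ satisfies
\begin{align}\label{eq:I}
d_S(v)\geq r\qquad\text{and}\qquad d_O(v)\leq d_S(v)+d_P(v).
\end{align}
List the agents of $Q$ by non-decreasing score, starting with $Y$, and call the scores $\sigma_1\leq\dots\leq\sigma_{|Q|}$. For $i>|Q|$, set $\sigma_i=\sigma_{|Q|}$. Note that $\sigma_i\geq r+1$ for $i\geq K$. Since $Q\setminus Y$ is disjoint from $O$,
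\begin{align}\label{eq:SW}
\SW(S)\geq\sum_{v\in I}u(d_S(v))+\sum_{i\leq|P|}u(\sigma_i)-K.
\end{align}
For $R\subseteq P$, let $g(R)=e(R)+e(R,I)$.

\begin{lemma}\label{lem:scores}
Let $R\subseteq P$. If $t\geq\max\{K,|R|\}$, then $g(R)+|R|\leq\sigma_1+\dots+\sigma_t$. If $|R|\leq K$, then $g(R)\leq r|R|$.
\end{lemma}

\begin{proof}
We have $R\cap S\subseteq Y$ and $|R|\leq|Q|$. So, among the first $\min\{t,|Q|\}$ agents of $Q$, we can choose a set $T\supseteq R\cap S$ with $|T|=|R|$. Then $S\setminus T$ contains $I$ and is disjoint from $R$. By Lemma~\ref{lem:exchange}, $g(R)+|R|$ is at most the total score of $T$, which proves the first claim. For the second, take $t=K$, so that every score in $T$ is at most $r+1$.
\end{proof}

If $r=0$, the lemma applied to sets of one or two nodes shows that no node of $P$ has a neighbor in $O$. Then $\SW(S)\geq\opt$ by \eqref{eq:I}. Hence, we assume that $r\geq1$ for the rest of the section.

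Let
$$\gamma=\frac{1}{2r(2r+1)},\qquad\ell(x)=u(2r)+\gamma(x-2r),\qquad\kappa=\frac{3}{25r^2}.$$
Since $\gamma\geq1/(6r^2)$, we have $\kappa\leq\frac9{10}\gamma$. The line $\ell$ agrees with the concave function $u$ at $2r-1$ and $2r$, so $u(j)\leq\ell(j)$ for all integers $j\geq0$. Furthermore,
\begin{align}\label{eq:ratios}
\frac{\ell(r)}{u(r)}=1+\frac{r-1}{4r^2+2r}\ \leq\ 1+\frac{r-1}{2r^2+3r+1}=\frac{u(2r)}{u(r+1)}\ \leq\ \frac{15}{14}.
\end{align}
The last inequality is equivalent to $(2r-5)(r-3)\geq0$, which holds for every integer $r$.

\begin{lemma}\label{lem:sparse}
If $P'$ is a union of connected components of $G[P]$, then
$$\sum_{w\in P'}u(d_O(w))+\gamma\,e(P',I)\leq\frac{15}{14}|P'|\,u(r+1)+2\gamma\big(g(P')-r|P'|\big).$$
\end{lemma}

\begin{proof}
We have $\sum_{w\in P'}d_O(w)=2g(P')-e(P',I)$. The claim follows by summing $u(d_O(w))\leq\ell(d_O(w))$ over $w\in P'$ and applying \eqref{eq:ratios}.
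\end{proof}

The next lemma bounds the losses of the agents in $I$.

\begin{lemma}\label{lem:stay}
Every $v\in I$ satisfies $\frac9{10}u(d_O(v))\leq u(d_S(v))+\kappa\,d_P(v)$.
\end{lemma}

\begin{proof}
By \eqref{eq:I}, it suffices to show that $\frac9{10}u(x+j)\leq u(x)+\frac{3j}{25x^2}$ for all integers $x\geq1$ and $j\geq0$. With $y=x+j+1$, this is equivalent to
$$\frac1{x+1}+\frac{3(x+1)}{25x^2}\leq\frac1{10}+\frac{9}{10y}+\frac{3y}{25x^2}.$$
By the AM--GM inequality, the last two terms sum to at least $2\sqrt{0.108}/x>0.65/x$. After multiplying by $x$, it remains to check that
$$u(x)+\frac{3}{25u(x)}\leq\frac{x}{10}+0.65.$$
For $x=1,2,3,4$ the left-hand side is at most $0.74$, $0.85$, $0.91$ and $0.95$, respectively. For $x\geq5$ it is at most $1.12$, while the right-hand side is at least $1.15$.
\end{proof}

Lemmas~\ref{lem:scores} and~\ref{lem:sparse} will take care of the small components of $G[P]$. The last lemma deals with the large ones.

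\begin{lemma}\label{lem:large}
Let $P_1$ be the union of the components of $G[P]$ with more than $m$ nodes. Then
$$\frac9{10}\sum_{w\in P_1}u(d_O(w))+\kappa\,e(P_1,I)\leq\sum_{i\leq|P_1|}u(\sigma_i)+O(K).$$
\end{lemma}

\begin{proof}
We may assume that $P_1\neq\varnothing$.

\medskip\noindent
\underline{Cutting $P_1$ into pieces.}
Take a rooted spanning tree of each component of $G[P_1]$. While a tree has more than $m$ nodes, choose a deepest node whose subtree has more than $m$ nodes. Put this node into a set $X$, declare the subtrees of its children to be {\em pieces}, and delete its whole subtree. Whatever remains of a tree at the end, if non-empty, is also a piece. Then $|X|\leq n/m\leq m$, and the pieces partition $W=P_1\setminus X$. Each piece is a tree with at most $m$ nodes and has an edge to $X$. For each piece, {\em mark} its tree edges and one edge to $X$. In total, $N=|W|>0$ edges are marked.

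Write $e(W,I)=aN$, and let $cN$ be the number of unmarked edges with one end in $W$ and the other in $W\cup X$. The average of $d_O$ over $W$ is at most $\Delta=2+a+2c$. By concavity,
\begin{align}\label{eq:jensen}
\sum_{w\in W}u(d_O(w))\leq N\,u(\Delta).
\end{align}
Pack the pieces greedily into $B$ {\em bins} of at most $K-m$ nodes each, so that every bin except the last has more than $K-2m$ nodes. Then $(B-1)(K-2m)\leq N$, and so
\begin{align}\label{eq:bins}
N\leq BK\leq N+K+\frac{4mn}{K}=N+O(K).
\end{align}

\medskip\noindent
\underline{Bounding the scores.}
For $1\leq j\leq B$, let $R$ be the union of $X$ and a uniformly random set of $j$ bins. Then $|R|\leq jK$. Each node of $W$, each edge between $W$ and $I$, and each marked edge is counted in $g(R)+|R|$ with probability $j/B$. Each of the $cN$ unmarked edges is counted with probability at least $j(j-1)/B^2$. Taking expectations in Lemma~\ref{lem:scores}, we obtain
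\begin{align}\label{eq:prefix}
\sum_{i\leq jK}\sigma_i\ \geq\ N\Big((2+a)\frac jB+c\,\frac{j(j-1)}{B^2}\Big)=\frac NB\sum_{i\leq j}y_i,\qquad\text{where } y_i=2+a+2c\,\frac{i-1}{B}.
\end{align}
Let $\tau_j$ be the average of the $j$-th block $\sigma_{(j-1)K+1},\dots,\sigma_{jK}$, and let $\eta=N/(BK)\leq1$. By \eqref{eq:prefix}, Lemma~\ref{lem:major} applies to the sequences $(\tau_j)$ and $(\eta y_j)$. Using also $u(\eta y)\geq\eta u(y)$, we get
$$K\sum_{j\leq B}u(\tau_j)\geq\frac NB\sum_{j\leq B}u(y_j)\geq N\int_0^1u(2+a+2cx)\,dx-\frac NB.$$
The last step holds because the integrand is non-decreasing with values in $[0,1]$. Every score in block $j+1$ is at least $\tau_j$, so $\sum_{i\leq BK}u(\sigma_i)\geq K\sum_{j\leq B}u(\tau_j)-K$. Combining these bounds with \eqref{eq:bins} and \eqref{eq:gm} gives
\begin{align}\label{eq:scores}
\sum_{i\leq N}u(\sigma_i)\geq N\bigg(1-\frac{1}{\sqrt{(a+3)(\Delta+1)}}\bigg)-O(K).
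\end{align}

\medskip\noindent
\underline{Bounding the edges to $I$.}
For $j=1$, \eqref{eq:prefix} gives $(2+a)N\leq(r+1)BK$. By \eqref{eq:bins}, it follows that $aN\leq(r-1)N+O(rK)$. Let $\alpha=\min\{a,1\}$. Since $r$ is a positive integer, $\min\{a,r-1\}\leq(r-1)\alpha$, and we also have $(r-1)/r^2\leq1/4$. Hence,
\begin{align}\label{eq:cut}
\kappa\,e(W,I)\leq\kappa\min\{a,r-1\}N+O(K)\leq\frac{3\alpha}{100}N+O(K).
\end{align}

\medskip\noindent
\underline{Combining the bounds.}
For $\alpha\in[0,1]$ we have $9(10-3\alpha)(3+\alpha)=9(30+\alpha-3\alpha^2)\geq252$. By the AM--GM inequality,
$$\Big(\frac{10-3\alpha}{100}+\frac{9}{10(\Delta+1)}\Big)^2\geq\frac{9(10-3\alpha)}{250(\Delta+1)}\geq\frac{1}{(a+3)(\Delta+1)}.$$
Taking square roots and rearranging, we obtain
$$1-\frac{1}{\sqrt{(a+3)(\Delta+1)}}\geq\frac9{10}u(\Delta)+\frac{3\alpha}{100}.$$
With \eqref{eq:jensen}, \eqref{eq:scores} and \eqref{eq:cut}, this proves the inequality of the lemma with $W$ in place of $P_1$. The nodes of $X$ add only $O(K)$ to its left-hand side, because $|X|\leq m$ and, by Lemma~\ref{lem:scores}, $e(X,I)\leq rm$.
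\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:109}]
Let $P_0=P\setminus P_1$. Applying Lemma~\ref{lem:scores} to each component of $G[P_0]$ gives $g(P_0)\leq r|P_0|$. By Lemma~\ref{lem:sparse}, and since $\kappa\leq\frac9{10}\gamma$ and $\frac9{10}\cdot\frac{15}{14}<1$,
$$\frac9{10}\sum_{w\in P_0}u(d_O(w))+\kappa\,e(P_0,I)\leq|P_0|\,u(r+1)\leq\sum_{|P_1|<i\leq|P|}u(\sigma_i)+K.$$
We add this inequality, that of Lemma~\ref{lem:large}, and those of Lemma~\ref{lem:stay} for all $v\in I$. The terms involving $\kappa$ cancel, and \eqref{eq:SW} yields $\frac9{10}\opt\leq\SW(S)+O(K)$. The theorem follows since $\SW(S)\geq n/2$.
\end{proof}

\subsection{Minor-free Graphs}
The constant $10/9$ was needed because of the large components of $G[P]$. If the topology excludes a minor, these can be cut into small pieces with no edges between them, and we obtain a tight bound.

\begin{theorem}\label{thm:minor}
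Fix an integer $h$. The price of stability of one-type modified Schelling games with $n$ agents on graphs without a $K_h$ minor is at most $15/14+O_h(n^{-1/8})$. For $h\geq11$, the constant $15/14$ cannot be decreased.
\end{theorem}

\begin{proof}
For the upper bound, we keep the notation of Section~\ref{sec:arbitrary}; in particular, $r\geq1$. \citet{ast} proved that every $K_h$-minor-free graph with $\nu$ nodes has a set of at most $h^{3/2}\sqrt{\nu}$ nodes whose removal leaves components with at most $2\nu/3$ nodes each. Following \citet{lipton}, we apply this repeatedly. Starting from $G[P]$, in each round we remove such a set from every component with more than $m$ nodes. A round removes at most $h^{3/2}n/\sqrt m$ nodes, and there are $O(\log n)$ rounds. So, for large $n$, the set $X$ of removed nodes has $|X|\leq m$, and every component of $G[P\setminus X]$ has at most $m$ nodes.

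Pack these components into $B$ bins as in \eqref{eq:bins}, so that $BK\leq|P|+O(K)$. Every edge counted in $g(P)$ is counted in $g(X\cup A)$ for some bin $A$, and $|X\cup A|\leq K$. By Lemma~\ref{lem:scores},
$$g(P)\leq rBK\leq r|P|+O(rK).$$
Since $\gamma r\leq1$, Lemma~\ref{lem:sparse} gives
\begin{align}\label{eq:minor-P}
\sum_{w\in P}u(d_O(w))+\gamma\,e(P,I)\leq\frac{15}{14}|P|\,u(r+1)+O(K)\leq\frac{15}{14}\sum_{i\leq|P|}u(\sigma_i)+O(K).
\end{align}
We claim that every $v\in I$ satisfies
\begin{align}\label{eq:minor-I}
u(d_O(v))\leq\frac{15}{14}u(d_S(v))+\gamma\,d_P(v).
\end{align}
Let $x=d_S(v)$ and $j=d_P(v)$. By \eqref{eq:I}, $x\geq r$ and $d_O(v)\leq x+j$. If $x\geq2r$, all increments of $u$ beyond $x$ are at most $\gamma$, so $u(x+j)\leq u(x)+\gamma j$. If $r\leq x<2r$, we use $u(x+j)\leq\ell(x)+\gamma j$. The concave function $\frac{15}{14}u-\ell$ is non-negative at $2r$ and, by \eqref{eq:ratios}, at $r$. Hence, it is non-negative at $x$, which proves \eqref{eq:minor-I}.

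Adding \eqref{eq:minor-P} and \eqref{eq:minor-I} for all $v\in I$, and using \eqref{eq:SW}, we get $\opt\leq\frac{15}{14}\SW(S)+O(K)$. The upper bound follows since $\SW(S)\geq n/2$.

For the lower bound, \citet[Theorem~5 of the arXiv version]{kkv} construct games with $n=3\lambda+10$ agents whose price of stability is at least $15/14-o(1)$ as $\lambda\to\infty$. Their topology consists of a clique with six nodes, an independent set with $3\lambda$ nodes, four hubs adjacent to all of these nodes, and a chain of $\lambda$ independent triples. Consecutive triples are completely connected, and a single edge attaches the chain to the independent set. Deleting the four hubs leaves a graph of treewidth at most $5$. Thus, the topology has treewidth at most $9$, and it has no $K_{11}$ minor.
\end{proof}

\section{Conclusion and Possible Extensions}
We showed that, with one type of agents and concave utilities, stability costs a uniformly random fraction of each neighborhood in the worst case. This led to asymptotically tight bounds for all power means of the neighborhood sizes, and a refinement of the argument led to improved bounds for the social welfare.

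The exact price of stability for the social welfare on arbitrary graphs remains open. It lies in $[15/14,5/4]$, and its limit superior as $n$ grows lies in $[15/14,10/9]$. By Theorem~\ref{thm:minor}, a family of large games that beats $15/14$ by a constant cannot exclude any fixed minor. For planar graphs our upper bound applies but the known lower bound does not, so the asymptotic value there may be smaller. It would also be interesting to know which distributions of neighborhood sizes can be guaranteed when the equilibrium has to be reached from a given assignment by improving jumps alone, since our exchanges move many agents at once.

\end{document}
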